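# Capture-Radius Thresholds for Pursuit-Evasion with a Velocity-Constrained Double-Integrator Pursuer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the planar minimum-time game between a pursuer with bounded speed and acceleration and a slower evader with simple motion. Let $\gamma<1$ be the speed ratio and $\ell$ the capture radius, measured in full-speed turning radii of the pursuer. We ask when the value equals the isochrone time, the first time at which the pursuer's reach covers that of the evader. For $\ell\ge1+3\gamma^2$ the two agree at every state, and for $\ell<1-\gamma^2$ they differ at some state. For initial distances of at least $\ell+8$ and $\gamma\le1/2$, they agree if and only if $\ell\ge\ell_*(\gamma)$, an explicit radius slightly above $\gamma^2/2$. At these distances Isaacs' homicidal chauffeur radius suffices for every $\gamma<1$. Under each sufficient condition we construct a Nash equilibrium. For $\ell\le\gamma^2/3$, the evader escapes forever from distances above $\ell+2\gamma/3$, and for point capture it escapes from every state. These results correct and extend the optimality theorem of Zhao, Yan, He, Guan and Duan.

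**Index Terms:** capture radius, double integrator, Nash equilibrium, pursuit-evasion games, velocity constraints.

## I. Introduction

A drone or ground robot that chases a target has both a limited thrust and a top speed. The first limit lets an agile target dodge, and the second makes lost ground slow to recover. A guarantee on the capture time has to account for both.

Isaacs [2] studied two pursuit-evasion (PE) games close to this situation. In the isotropic rocket game the pursuer has bounded acceleration but no hard speed limit, and in the homicidal chauffeur game it has constant speed and bounded curvature. Bernhard [3] and Merz [4], respectively, analyzed these games in depth, and a continuous capture law for the second was recently given in [5]. For linear games, Pontryagin [6] and Krasovskii and Subbotin [7] compared the reachable sets of the players. The first time one set absorbs the other is a guaranteed capture time under regularity conditions. Some condition is needed, because an inertial pursuer cannot force exact coincidence with an inertialess evader [8].

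For double integrators, this comparison is known as the isochrone method [9], [10]. Zhao, Yan, He, Guan and Duan [1] applied it under a hard speed limit. Their pursuer accelerates in a fixed direction and coasts if it attains top speed, while their evader runs straight. Their main theorem asserts, through the Hamilton–Jacobi–Isaacs (HJI) equation, that these strategies form a Nash equilibrium for point capture. Saoud and Daher [11] later determined the pursuer's exact reachable set. They showed that the extremal velocity follows a catenary and then the speed limit, so that coasting is in general not optimal. Their results concern a target whose path is known in advance. To our knowledge, the capture time against an evader that reacts to the pursuer has not been determined when the speed limit is active.

This paper determines that time under explicit conditions on the capture radius. The main difficulty is a conflict at the end of the chase. The best answer to a sidestep is to brake while turning, but braking wastes time if the evader then runs straight again. We show that, for $\gamma\le1/2$, every such feint costs the evader at least as much time as it costs the pursuer. With $\gamma$ and $\ell$ as in the abstract, the contributions are the following.

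1. For $\ell\ge1+3\gamma^2$, we solve the game at every state, whether or not top speed is reached before capture. The value is the isochrone time. This conclusion fails for every $\ell<1-\gamma^2$.
2. For $\gamma\le1/2$ and initial distances of at least $\ell+8$, we find the exact radius $\ell_*$ from which on the isochrone time is the value. For every $\gamma<1$, a radius of $0.571\gamma^2$ suffices at these distances. The value formula also covers an explicit class of closer states.
3. For $\ell\le\gamma^2/3$, we give an evasion strategy that succeeds forever from distances above $\ell+2\gamma/3$. For $\ell=0$ it succeeds from every state, in agreement with [8]. Hence the theorem of [1] does not hold as stated, and a positive capture radius is unavoidable.

Section II defines the game. Section III constructs the strategies and states the main theorem, whose proof is completed in the Appendix. Section IV treats an example from [1], and Section V lists what remains open.

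## II. Problem Formulation

The pursuer $P$ and the evader $E$ move in the plane according to
$$\dot x_P=v,\quad \dot v=u,\quad \dot x_E=w,\qquad |u|\le\bar a_P,\quad |v|\le\bar v_P,\quad |w|\le\bar v_E,$$
where $0<\bar v_E<\bar v_P$. We measure time in units of $\bar v_P/\bar a_P$ and length in units of $\bar v_P^2/\bar a_P$. With $z=x_E-x_P$ and $\gamma=\bar v_E/\bar v_P$, this gives
$$\dot z=w-v,\quad \dot v=u,\qquad |u|\le1,\quad |v|\le1,\quad |w|\le\gamma. \tag{1}$$
Let $B$ be the closed unit disc, $e_1,e_2$ the standard basis, and $a\times b=a_1b_2-a_2b_1$. A velocity path is *admissible* if it is 1-Lipschitz with values in $B$. The cost is the capture time $t_f=\inf\{t:|z(t)|\le\ell\}$. Initial states $(z_0,v_0)$ always satisfy $|z_0|>\ell\ge0$.

A *strategy* of $P$ maps each measurable control $w$ to an admissible path from $v_0$. It must be nonanticipative [12]: controls that agree almost everywhere on $[0,t]$ produce paths that agree on $[0,t]$. The value is
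$$V(z_0,v_0)=\inf_{\text{strategies of }P}\ \sup_w\ t_f .$$
Our strategies for $E$ are open-loop controls or sampled state feedbacks, so each determines a unique play against any strategy of $P$. Suppose that a strategy of $P$ guarantees $t_f\le T$ against every $w$, and a strategy of $E$ guarantees $t_f\ge T$ against every admissible path. Then the pair is a *Nash equilibrium* and $V=T$.

Let $R(t,v_0)$ be the set of displacements $\int_0^tv$ of admissible paths from $v_0$. It is convex and compact. We write $h(n,t)$ for its support function in the unit direction $n$. The *isochrone time* is
$$\begin{aligned}U(z_0,v_0)&=\min\{t\ge0:\ z_0+\gamma tB\subset R(t,v_0)+\ell B\}\\&=\min\{t\ge0:\ n\cdot z_0+\gamma t-h(n,t)\le\ell\ \text{ for all unit }n\}.\end{aligned}\tag{2}$$
This is the tangency time on which [1] is based, formed with the exact reachable set and with a capture radius.

**Lemma 1 (Reduction to piecewise constant controls).** *Suppose that for every $\varepsilon>0$, $P$ has a strategy against piecewise constant controls that ensures $\min_{t\le T+\varepsilon}|z(t)|\le\ell+\varepsilon$. Then $P$ has a strategy that guarantees $t_f\le T$ against all controls. In particular, the infimum defining $V$ is attained when it is finite.*

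*Proof.* Given $w$, let $w_\varepsilon$ vanish on $[0,\varepsilon)$. On each later interval $[k\varepsilon,(k+1)\varepsilon)$, let it equal the mean of $w$ over the preceding interval. The evader paths generated by $w$ and $w_\varepsilon$ stay within $2\gamma\varepsilon$ of each other. Responding to $w_\varepsilon$ is therefore a strategy that ensures $\min_{t\le T+\varepsilon}|z|\le\ell+3\varepsilon$.

The admissible paths from $v_0$ form a compact space under locally uniform convergence. By Tychonoff's theorem, these strategies have a cluster point in the product topology as $\varepsilon\to0$. Nonanticipativity is a closed condition, and so is $\min_{t\le T+\delta}|z|\le\ell+\delta$ for each $w$ and $\delta>0$. The cluster point is thus the required strategy. ∎

## III. Optimal Strategies

Subsection III-A recalls the extremal motions of $P$. Subsections III-B to III-D treat three ranges of the capture radius. Subsection III-E summarizes the computation, and Subsection III-F states the main theorem.

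### A. Extremal motions of the pursuer

The motions in this subsection and their dual certificate are due to Saoud and Daher [11, Sections 4–6]. We include a short proof in the form needed later.

Fix a unit vector $n$, a level $c\in(0,1]$, and $v_0\in B$ with $n\cdot v_0<c$. Write $v=(\xi,\eta)$ in orthonormal coordinates with $n=(1,0)$ and $\eta_0\ge0$. If $\eta_0\le\sqrt{1-c^2}$, put $\kappa=c$ and $H=0$. Otherwise let $\kappa\in[\max(\xi_0,c/2),c)$ solve
$$\eta_0=\sqrt{1-\kappa^2}+H\Big(\operatorname{arcosh}\frac{c-\xi_0}{H}-\operatorname{arcosh}\frac1\kappa\Big),\qquad H=\kappa(c-\kappa). \tag{3}$$
The *turning motion* is defined, with $\chi\in[0,\pi/2]$, by
$$\dot v=(\cos\chi,-\sin\chi),\qquad \sin\chi=\begin{cases}H/(c-\xi),&\xi<\kappa,\\ \xi,&\xi\ge\kappa,\end{cases}\tag{4}$$
until the time $T$ at which $\xi=c$. For $H>0$, the velocity follows a catenary up to $\xi=\kappa$ and then the unit circle. Put $p=(c-\xi)\dot v$. Let $\nu=0$ for $\xi<\kappa$ and $\nu=2\xi-c\ge0$ for $\xi\ge\kappa$.

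**Lemma 2 (Turning motions, after [11]).** *The turning motion exists, is admissible, and has $T<T_0:=5/2$. For $0\le\delta\le T$, every admissible path $\tilde v$ satisfies*
$$\int_\delta^Tn\cdot\tilde v\,dt\le p(\delta)\cdot\tilde v(\delta)+I(\delta),\qquad I(\delta)=\int_\delta^T(|p|+\nu)\,dt. \tag{5}$$
*The turning motion gives equality, and it is the only maximizer of $\int_0^Tn\cdot\tilde v$ among admissible paths from $v_0$.*

*Proof.* For $H=0$ the motion is a segment in $B$. Otherwise, take a trial value of $\kappa$ and follow the curve $d\eta/d\xi=-\tan\chi$ backward from $(\kappa,\sqrt{1-\kappa^2})$. Its height at $\xi_0$ is the right side of (3). The gap $g=\sqrt{1-\xi^2}-\eta(\xi)$ vanishes at $\kappa$, and $g'$ has the sign of
$$H-\xi(c-\xi)=(\kappa-\xi)(c-\kappa-\xi).$$
So $g$ increases up to $\xi=c-\kappa$ and then decreases. At $\kappa=\max(\xi_0,c/2)$ this gives $g(\xi_0)\le0$, so the right side of (3) is at least $\eta_0$. As $\kappa\to c$, the right side tends to $\sqrt{1-c^2}<\eta_0$. Hence a root exists.

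At a root $g(\xi_0)\ge0$, so $g\ge0$ on $[\xi_0,\kappa]$ and the motion is admissible. Both coordinates are monotone, whence $T\le c-\xi_0+\eta_0\le1+\sqrt2$.

For $\xi<\kappa$ we have $p=(\sqrt{(c-\xi)^2-H^2},-H)$ and $\dot p=-n$. On the circle, $\ddot v=-v$ and $n=\dot v\cos\chi+\xi v$. In both cases $\dot p=-n+\nu v$. Since $p$ is continuous and $p(T)=0$,
$$\int_\delta^Tn\cdot\tilde v\,dt=p(\delta)\cdot\tilde v(\delta)+\int_\delta^T\big(p\cdot\dot{\tilde v}+\nu\,v\cdot\tilde v\big)\,dt .$$
This proves (5), with equality for $\tilde v=v$. Equality forces $\dot{\tilde v}=p/|p|=\dot v$ almost everywhere, which gives uniqueness. ∎

We call the motion with $c=1$ the *turn toward $n$*. Let $T_n$ be its duration and $X_n$ its displacement, both zero if $v_0=n$. For $t\ge T_n$, this turn followed by $v\equiv n$ is the only path that attains $h(n,t)$. Consequently,
$$\begin{aligned}h(n,t)&=n\cdot X_n+t-T_n&&(t\ge T_n),\\ R(t,v_0)&=R(T_0,v_0)+(t-T_0)B&&(t\ge T_0).\end{aligned}\tag{6}$$
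In particular, $U$ is always finite.

### B. Strategies when the capture radius is large

The pursuer's strategy in this range is a form of extremal aiming [7].

**Lemma 3 (Capture by the isochrone time).** *If $\ell>\gamma T_0$, then from every state $P$ has a sampled feedback that guarantees $t_f\le U$.*

*Proof.* Put $m(t)=\ell-\gamma t+\max(t-T_0,0)$, so that $m(t)\ge m_0:=\ell-\gamma T_0>0$. By (6), the condition in (2) for a state $(z,v)$ and a time $t$ is equivalent to
$$D:=\operatorname{dist}\big(z,R(\min(t,T_0),v)\big)\le m(t). \tag{7}$$
It holds initially with $t=U$. We show that $P$ can preserve it, with $t$ the time remaining.

If $U>T_0$, divide the first $U-T_0$ time units into steps of length $\varepsilon\le m_0/3$. At each step, $P$ selects a path to the point $y$ of $R(T_0,v)$ nearest to $z$, extends it at constant velocity, and follows it for time $\varepsilon$.

If $D\ge\varepsilon$, then $y$ attains the support function in the direction $n=(z-y)/D$, so the path ends with velocity $n$. After the step, the location $y+\varepsilon n$ can be reached in a further time $T_0$. The new distance is thus at most $D-\varepsilon+\gamma\varepsilon\le m(t-\varepsilon)$. If $D<\varepsilon$, the new distance is at most $D+\varepsilon+\gamma\varepsilon\le m_0$. In both cases (7) persists.

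Once $t\le T_0$, $P$ drives to the nearest point of $R(t,v)$. The final distance to $E$ is at most $m(t)+\gamma t=\ell$. ∎

By continuity in (2), some unit vector $n$ satisfies
$$n\cdot z_0+\gamma U-h(n,U)=\ell. \tag{8}$$
The natural strategy of $E$ is $w\equiv\gamma n$. This run may pass near $P$ before time $U$, so an earlier interception has to be excluded.

**Lemma 4 (No early interception).** *If $\ell\ge1+3\gamma^2$ and $n$ satisfies (8), then $w\equiv\gamma n$ guarantees $t_f\ge U$.*

*Proof.* By (8), $n\cdot z(U)\ge\ell$ for every admissible path. Suppose that some path first captures at $t_0<U$. At that time $|z|=\ell$ and $z\cdot q\le0$, where $q=\gamma n-v$. We continue the path so that $n\cdot z<\ell$ for all $t>t_0$, which is a contradiction.

Write $v(t_0)=(\xi,\eta)$ with $n=(1,0)$ and $\eta\ge0$. If $\xi\ge\gamma$, it suffices to move $v$ along the chord to $n$ and hold it there.

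Now let $g=\gamma-\xi>0$, so that $|q|^2=g^2+\eta^2$. Splitting $n$ into components along and across $q$ gives
$$n\cdot z(t_0)\le\frac{\ell\eta}{|q|}=\ell-\frac{\ell g^2}{|q|(|q|+\eta)} .$$
Move $v$ at unit rate along the chord to $(\gamma,\min(\eta,\sqrt{1-\gamma^2}))$, and then hold it. If the chord makes the angle $\chi$ with $n$, then $n\cdot z$ grows by $g^2/(2\cos\chi)$ in total. It remains to prove that
$$|q|(|q|+\eta)<2(1+3\gamma^2)\cos\chi. \tag{9}$$

If $\eta\le\sqrt{1-\gamma^2}$, then $\chi=0$. Using $\eta^2\le1-\xi^2$, we get
$$|q|(|q|+\eta)<2\eta^2+\tfrac32g^2\le2+6\gamma^2-\tfrac12(\xi+3\gamma)^2 .$$

Otherwise $|\xi|<\gamma$. Comparison with the chord of the unit circle gives $\chi\le\mu:=(\arcsin\xi+\arcsin\gamma)/2$, so
$$\cos\chi\ge\cos^2\mu\ge\tfrac12(2-\gamma^2-\gamma\xi).$$
Moreover,
$$|q|^2\le1+\gamma^2-2\gamma\xi\le\tfrac12(1+3\gamma^2)(2-\gamma^2-\gamma\xi),$$
because the last inequality is linear in $\xi$ and holds at $\xi=\pm\gamma$. Since $\eta<|q|$, (9) follows. ∎

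### C. Strategies when the game ends in a tail chase

Much smaller radii suffice when $P$ has room to line up behind $E$. The critical radius is the largest lateral lead that $E$ can gain on a pursuer moving at top speed.

Apply Lemma 2 with $v_0=e_1$, $n=e_2$ and $c=\gamma$. In this subsection, $\kappa\in[\gamma/2,\gamma)$ and $H\in(0,\gamma^2/4]$ come from (3) with $\xi_0=0$ and $\eta_0=1$. In standard coordinates the motion is $v_*(t)=(\eta(t),\xi(t))$. It meets the unit circle at a time $t_J$ and reaches $\xi=\gamma$ at a time $T_*$. We continue it along the circle after $T_*$. Define $r_*=\sqrt{\gamma^2-H^2}$ and
$$\ell_*=\int_0^{T_*}(\gamma-\xi)\,dt=\int_0^\kappa\frac{(\gamma-\xi)^2\,d\xi}{\sqrt{(\gamma-\xi)^2-H^2}}+\int_\kappa^\gamma\frac{(\gamma-\xi)\,d\xi}{\sqrt{1-\xi^2}} . \tag{10}$$
For a turn at constant speed, the corresponding quantity is Isaacs' radius for the homicidal chauffeur [2],
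$$\ell_H=\max_{0\le t\le\pi/2}(\gamma t-1+\cos t)=\sqrt{1-\gamma^2}+\gamma\arcsin\gamma-1 .$$
Since $0<\sin\chi\le\gamma$ on $[0,T_*]$,
$$\frac{\gamma^2}{2}<\ell_*\le\frac{\gamma^2}{2\sqrt{1-\gamma^2}}. \tag{11}$$
Uniqueness in Lemma 2 gives $\ell_*<\ell_H$. Also, $\ell_H/\gamma^2=\int_0^1(1-x)(1-\gamma^2x^2)^{-1/2}dx\le\pi/2-1<0.571$.

We work under either of two hypotheses:
$$\textbf{(a)}\ \ \gamma\le\tfrac12\ \text{ and }\ \ell\ge\ell_*;\qquad\qquad\textbf{(b)}\ \ \ell\ge\ell_H .$$
A state is *aligned* if $z$ is a positive multiple of $v$. Under (b), the next lemma belongs to the classical analysis of the homicidal chauffeur [2], [4]. The new case is (a).

**Lemma 5 (Feints do not prolong a tail chase).** *Assume (a) or (b). From an aligned state with $|v_0|=1$, $P$ can guarantee $t_f\le(|z_0|-\ell)/(1-\gamma)$.*

*Proof.* By Lemma 1, we may take $w$ piecewise constant and right-continuous.

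*Step 1: the strategy.* At an aligned state put $r=|z|$ and $s=|v|$, and let $w_\perp$ be the component of $w$ normal to $v$. While $s|w_\perp|<r$, $P$ *tracks* with $u=sw_\perp/r$. This preserves both alignment and speed.

As soon as $s|w_\perp|\ge r$, $P$ *swerves*. Restart the clock, and choose axes with $z=re_1$, $v=se_1$ and $w\cdot e_2>0$. Under (a), $P$ follows
$$v(t)=v_*(t)-(1-s)e_1 \tag{12}$$
until $v\times z$ returns to zero.

Under (b), $P$ instead turns at full speed at a fixed rate $a<1$, and aims for the radius $\ell/a$. Lemma 1 allows us to let $a\to1$. Multiplying times and lengths by $a$ reduces the analysis of such a swerve to $v(t)=(\cos t,\sin t)$ and radius $\ell$.

The lateral acceleration at the start of a swerve is a constant $a'<1$, equal to $r_*/\gamma$ under (a) and to $a$ under (b). At that instant,
$$\tfrac{d}{dt}(v\times z)=u\times z+v\times w\ge r(1-a')\ge\ell(1-a').$$
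This derivative is uniformly Lipschitz while $w$ is constant. Each swerve therefore lasts a fixed minimum time or reaches a jump of $w$, so switches do not accumulate.

We claim that, until capture, the quantity
$$\Phi=\frac{|z|-\ell}{|v|-\gamma}$$
is at most its initial value minus the elapsed time. The claim implies the lemma. During tracking, $\dot\Phi\le-1$. For a swerve that starts with $\Phi=\tau$, it suffices to show that it can end only in alignment or capture, and that
$$|z(t)|\le\rho:=\ell+(\tau-t)(|v(t)|-\gamma)\qquad(0<t\le\tau) \tag{13}$$
for as long as it lasts.

*Step 2: bounds on the motion under (a).* The first swerve starts with $s=1$ and $r\le\gamma$, so
$$\Phi\le\frac{\gamma-\gamma^2/2}{1-\gamma}\le\frac34 .$$
By induction on the swerves, only the next $3/4$ time units need to be considered. Take a swerve with $7/8\le s\le1$, and let $t\le3/4$.

The catenary is a convex arc between a chord and the circular arc with the same endpoints. Hence $\kappa\le t_J\le\arcsin\kappa$, and the polar angle of $v_*(3/4)$ lies in $[0.75,0.78]$. Thus $\eta>0.7$, and (12) is admissible.

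The angle $\chi$ increases, so $\xi$ is concave in $t$, and $\xi(3/4)\ge\sin(3/4)>0.675$. On the catenary, $\sin\chi-\xi$ is convex in $\xi$ with endpoint values $H/\gamma\le\gamma/4$ and $0$. On the circle it vanishes. Therefore
$$0.9t\le\xi\le t,\qquad \sin\chi\le\gamma/4+\xi. \tag{14}$$

Let $\theta$ be the polar angle of $v$. Then $\sin\theta\ge\xi$ and $d|v|/dt=\sin(\theta-\chi)$. On the circular part, $\theta\ge\chi$. On the catenary, $\chi\le\pi/6$, so (14) gives $\chi-\theta\le(\gamma/4)/\cos(\pi/6)$. It follows that
$$d|v|/dt\ge-0.3\gamma. \tag{15}$$
The total loss of speed over $3/4$ time units is below $1/8$. So $|v|>7/8$ throughout, which justifies the assumption on $s$.

Write the displacement of $P$ as $(st-G(t),A(t))$, where $\dot A=\xi$ and $\ddot G=\sin\chi$. From (14), $\dot\theta\le1/|v|\le8/7$ and $\tan(3/7)<0.457$, we obtain
$$\sin\theta\ge0.9t,\qquad \tan\frac\theta2\le0.61t,\qquad A\ge0.45t^2,\qquad G\le\frac{\gamma t^2}8+\frac{t^3}6 . \tag{16}$$

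*Step 3: reduction to the heading ray.* This step applies under both hypotheses. Under (b), take $s=1$, $\theta=t$, $A=1-\cos t$ and $G=t-\sin t$.

The point $z(t)=(x,y)$ lies in the disc $K$ of radius $\gamma t$ centered at $(r-st+G,-A)$. By the definitions of $\ell_*$ and $\ell_H$, every point of $K$ has $y\le\gamma t-A\le\ell$.

While $x>0$, the inequality $v\times z\ge0$ forces $\theta<\pi/2$ and $y\ge x\tan\theta\ge0$. At a first zero of $x$ we would have $0\le y\le\ell$, which is capture. Hence, before capture, $z$ lies in the sector $S$ between the heading ray and the positive $y$-axis. In particular, a swerve that ends before capture ends in alignment.

The only local maximum of the norm on $K$ is a positive multiple of the center of $K$, and it has $y<0$. So the norm on $K\cap S$ is maximized on a boundary ray of $S$. On the $y$-axis it is at most $\ell\le\rho$. To prove (13), it remains to show that
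$$\lambda(\cos\theta,\sin\theta)\in K,\ \lambda\ge0\quad\Longrightarrow\quad\lambda\le\rho .$$

*Step 4: the heading ray under (a).* Put $\rho_0=r-(s-\gamma)t=\ell+(\tau-t)(s-\gamma)$ and $b=\rho_0+G-\lambda\cos\theta$. Membership in $K$ means $(\gamma t-b)^2+(\lambda\sin\theta+A)^2\le\gamma^2t^2$, which implies
$$F(\lambda):=(\lambda\sin\theta+A)^2-2\gamma t(\rho_0+G-\lambda\cos\theta)\le0 .$$
As $F$ is strictly increasing for $\lambda\ge0$, it suffices to prove $F(\rho)\ge0$.

By (15), $|v|-\gamma\ge3/8$ and $\ell\ge\gamma^2/2$,
$$\rho_0-\rho=(\rho-\ell)\,\frac{s-|v|}{|v|-\gamma}\le0.8\gamma t\Big(\rho-\frac{\gamma^2}2\Big).$$
Expanding $F$ gives
$$F(\rho)=\rho^2\sin^2\theta-2\gamma t(\rho_0-\rho)+\rho\sin\theta\Big(2A-2\gamma t\tan\frac\theta2\Big)+A^2-2\gamma tG .$$
By (16) and $\gamma\le1/2$, the bracket is at least $0.29t^2$, and
$$\begin{aligned}\frac{F(\rho)}{t^2}&\ge0.81\rho^2-1.6\gamma^2\rho+0.8\gamma^4+0.261\rho t+0.2025t^2-\frac{\gamma^2t}4-\frac{t^2}6\\&\ge0.8(\rho-\gamma^2)^2+0.25(\rho-\gamma^2)t+0.03t^2 .\end{aligned}$$
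This quadratic form is nonnegative, since $0.25^2<4(0.8)(0.03)$.

*Step 5: the heading ray under (b).* Projection on the heading gives $\lambda\le r\cos t-\sin t+\gamma t$, while $\rho=r-t+\gamma t$. So we need $r(1-\cos t)\ge t-\sin t$. Since $t\le\tau$ and $\ell\ge\ell_H$,
$$r\ge\ell+(1-\gamma)t\ge t-1+\cos t .$$
The function $(t-1+\cos t)(1-\cos t)-t+\sin t$ vanishes at $0$ and $\pi/2$. Its derivative $(t-2+2\cos t)\sin t$ is first positive and then negative on this interval. The function is therefore nonnegative, which completes the proof. ∎

The next lemma shows that $\ell_*$ cannot be lowered. The definition of $\ell_*$ bounds the separation only at the instant $T_*$. To bound it at the other instants, we shift and rotate the certificate (5).

**Lemma 6 (The critical sidestep).** *Let $\gamma\le1/2$. From the state $(r_*e_1,e_1)$, the control $w\equiv\gamma e_2$ guarantees $|z(t)|\ge\ell_*$ for $0\le t\le1$.*

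*Proof.* First let $t<T_*-t_J$. We have $T_*-t_J\le(\gamma-\kappa)/\cos(\pi/6)\le\gamma/\sqrt3$ and $r_*\ge\sqrt{15}\,\gamma/4$. By (11),
$$e_1\cdot z(t)\ge r_*-t>0.39\gamma>\gamma^2/\sqrt3\ge\ell_* .$$

Now let $\delta=T_*-t\le t_J$. At a time $t'\in[0,t_J]$, the multiplier of $v_*$ is $p(t')=(-H,r_*-t')$ in standard coordinates. Extend this formula to $t'<0$, with $\nu=0$ there. The proof of (5) then applies to negative $\delta$ as well.

Let $O$ be the rotation through an angle $\phi$. Apply (5) to $\tilde v(\delta+\cdot)=Ov(\cdot)$, where $v$ is the actual path of $P$. With $N=\gamma t+H$,
$$e_2\cdot Oz(t)\ge r_*\sin\phi+\gamma t\cos\phi-p(\delta)\cdot Oe_1-I(\delta)=\delta\sin\phi+N\cos\phi-I(\delta).$$
Maximizing over $\phi$ gives $|z(t)|\ge\sqrt{\delta^2+N^2}-I(\delta)$.

Equality in (5) for $v_*$ gives $I(0)=H+\gamma T_*-\ell_*$. On $(-\infty,t_J]$ the function $|p|$ is 1-Lipschitz, and $|p(0)|=\gamma$. Hence
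$$I(\delta)\le I(0)-\gamma\delta+\delta^2/2=N+\delta^2/2-\ell_* .$$
Finally, $N\le9/16$ and $|\delta|\le1$, so $N+\delta^2/4\le1$. This implies $\sqrt{\delta^2+N^2}\ge N+\delta^2/2$, and thus $|z(t)|\ge\ell_*$. ∎

We now describe states from which $P$ can line up without losing time. Call $(z_0,v_0)$ a *chase state with time $W$* if there are a unit vector $n$, a number $d$, and an angle $\psi\in(0,\pi/2]$ such that
$$\begin{gathered}z_0=X_n+dn,\qquad n\cdot z_0>\ell,\qquad d\sin\psi>1-\cos\psi+\gamma(T_n+\psi),\\ W=\frac{T_n+d-\ell}{1-\gamma}\ge T_n+\psi .\end{gathered}\tag{17}$$

**Lemma 7 (Guarantees at a chase state).** *At a chase state, $w\equiv\gamma n$ guarantees $t_f\ge W$. Equality requires $P$ to use the turn toward $n$ followed by $v\equiv n$. Under (a) or (b), $P$ can guarantee $t_f\le W$.*

*Proof.* Stretching an admissible path from $[0,t]$ to $[0,W]$ keeps it admissible. Hence $h(n,t)\le(t/W)h(n,W)$ for $t\le W$. By (6) and (17), $n\cdot z_0+\gamma W-h(n,W)=\ell$. Against $w\equiv\gamma n$ we therefore have
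$$n\cdot z(t)\ge(1-t/W)\,n\cdot z_0+(t/W)\,\ell>\ell\qquad(t<W).$$
Capture at time $W$ requires a path that attains $h(n,W)$, and that path is unique.

For the upper bound, $P$ first performs the turn toward $n$. It then turns at full speed and unit rate toward the side on which $E$ lies, until $v\times z=0$. Choose axes in which this second turn starts at the origin with velocity $e_1$ and goes left.

Up to time $T_n+\psi$, $E$ stays in the disc with center $(d,0)$ and radius $\gamma(T_n+\psi)$. By (17), this disc lies strictly to the right of the tangent to the turning circle at heading $\psi$. The second turn therefore stops at some heading $\theta<\psi$. The backward tangent ray at heading $\theta$ lies to the left of that tangent line, so $E$ is not behind $P$. The range satisfies
$$r\le d\cos\theta-\sin\theta+\gamma(T_n+\theta)\le d-\theta+\gamma(T_n+\theta).$$
The second inequality follows by integrating $d\sin t\ge1-\cos t$ over $[0,\theta]$, which is valid because $d>\tan(\psi/2)$.

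If capture has already occurred, then $t_f\le T_n+\psi\le W$. Otherwise Lemma 5 gives $t_f\le T_n+\theta+(r-\ell)/(1-\gamma)\le W$. ∎

**Lemma 8 (Distant states are chase states).** *Every state with $|z_0|\ge\ell+8$ is a chase state with time $W=U$.*

*Proof.* Since $R(T_0,v_0)\subset T_0B$, the point $z_0$ lies at a distance $D>0$ from this set. Let $n$ point from the nearest point to $z_0$. By uniqueness, the nearest point is $X_n+(T_0-T_n)n$. Thus $z_0=X_n+dn$ with $d=D+T_0-T_n$.

We have $d\ge|z_0|-T_n\ge\ell+5.5$ and $n\cdot z_0\ge d-T_n>\ell$. As $5.5>1+T_0+\pi/2$, (17) holds with $\psi=\pi/2$.

For $t<W$, the proof of Lemma 7 shows that the condition in (2) fails in the direction $n$. At $t=W\ge T_0$ it holds by (6), because $D+\gamma W=W-T_0+\ell$. ∎

### D. Strategy when the capture radius is small

That point capture cannot be forced is classical [8]. The following strategy maintains an explicit margin for all time. In physical units this margin is $\bar v_E^2/(3\bar a_P)$, independent of the top speed of $P$.

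**Lemma 9 (Perpetual evasion).** *At the start of each stage of length $2\gamma/3$, let $E$ choose a unit vector $n$ with $n\cdot v=0$ and $n\cdot z\ge0$, and use $w=\gamma n$ during that stage. Then $|z|>\gamma^2/3$ from the end of the first stage onward. During the first stage, $z\ne0$ and $|z|\ge|z_0|-2\gamma/3$.*

*Proof.* At time $t$ into a stage that starts at $(z,v)$,
$$n\cdot z(t)\ge\gamma t-\frac{t^2}2,\qquad n\cdot v(t)\le t,\qquad |z(t)|\ge\sqrt{|z-tv|^2+\gamma^2t^2}-\frac{t^2}2. \tag{18}$$
The last bound uses $n\cdot(z-tv)\ge0$. We also have $|z(t)|\ge|z+\gamma tn|-t\ge|z|-t$. This proves the claims about the first stage.

Consider a later stage. The first two bounds in (18), applied at the end of the previous stage, show that its initial state satisfies $|z-tv|\ge4\gamma^2/9-2\gamma t/3$ for $t\ge0$.

Put $t=\gamma k$ with $0\le k\le2/3$. For $k\ge1/2$, the first bound in (18) gives $|z(t)|\ge3\gamma^2/8$. For $k\le1/2$, the third bound gives $|z(t)|>\gamma^2/3$, because
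$$\Big(\frac49-\frac{2k}3\Big)^2+k^2-\Big(\frac13+\frac{k^2}2\Big)^2\ge\frac7{81}-\frac{16}{27}k+\frac{151}{144}k^2$$
and the right side has negative discriminant. ∎

### E. Algorithm

Algorithm 1 collects the constructions.

> **Algorithm 1: Selecting the strategies.**
> **Input:** the normalized state $(z_0,v_0)$ and the parameters $\gamma,\ell$.
>
> 1. If $\ell\ge1+3\gamma^2$, compute $U$ and $n$ from (2) and (8). Return $w\equiv\gamma n$ and the feedback of Lemma 3.
> 2. If (a) or (b) holds and the state satisfies (17), return $w\equiv\gamma n$ and the following strategy of $P$: turn toward $n$, turn toward $E$ until aligned, and then track and swerve as in Lemma 5.
> 3. If $\ell=0$, or if $\ell\le\gamma^2/3$ and $|z_0|>\ell+2\gamma/3$, return the evasion strategy of Lemma 9.

In line 2, the exact strategy against measurable controls is the limit supplied by Lemma 1. Its approximations use only past and present positions of $E$. By time $W$ they bring the range within any prescribed tolerance of $\ell$.

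### F. Optimality of the strategies

**Theorem 1 (Value of the game and capture-radius thresholds).** *Consider the game (1) with $0<\gamma<1$ and $\ell\ge0$.*

1. *If $\ell\ge1+3\gamma^2$, then $V=U$ at every state, and the strategies of Lemmas 3 and 4 form a Nash equilibrium. If $\ell<1-\gamma^2$, then $V\ne U$ at some state.*

2. *Let the initial state be a chase state with time $W$. This includes every state with $|z_0|\ge\ell+8$, with $W=U$. If $\gamma\le1/2$, then*
$$V=W\ \text{ for }\ \ell\ge\ell_*,\qquad V>W\ \text{ for }\ \ell<\ell_* .$$
*For every $\gamma<1$, $V=W$ if $\ell\ge\ell_H$. Under (a) or (b), the strategies of Lemma 7 form a Nash equilibrium, and $V$ is also finite at all other states.*

3. *If $\ell\le\gamma^2/3$, then $V=\infty$ whenever $|z_0|>\ell+2\gamma/3$. If $\ell=0$, then $V=\infty$ at every state.*

*Proof.* See the Appendix. ∎

*Remark.* Checking the HJI equation along the candidate solution cannot detect these thresholds. For $|z|>\ell+8$ and $|v|<1$, the proof of Lemma 8 gives
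$$(1-\gamma)U+\ell=\max_n\,[\,n\cdot z+T_0-h(n,T_0)\,].$$
For the maximizing $n$, (5) shows that $(n,-p(0))/(1-\gamma)$ is a subgradient of $U$, where $|p(0)|=1-n\cdot v$. Wherever $U$ is differentiable in this region, it follows that
$$1+\gamma|\nabla_zU|-v\cdot\nabla_zU-|\nabla_vU|=0 .$$
This identity holds for every $\ell$, including the radii for which $V=\infty$.

## IV. Numerical Example

We evaluate the formulas for Scenario II of [1]. The figures are rounded, and no proof depends on them. In physical units, $x_P=(0,0)$, $v=(0,1)$, $x_E=(5,5)$, $\bar v_P=2$, $\bar a_P=1$ and $\bar v_E=0.5$. The normalized data are $z_0=(1.25,1.25)$, $v_0=(0,0.5)$ and $\gamma=1/4$.

Solving $z_0=X_n+dn$ gives $n\approx(0.817,0.576)$, $T_n\approx0.984$ and $d\approx1.017$. Condition (17) holds with $\psi=0.62$ for all $\ell\le0.75$. This is therefore a chase state, although $|z_0|<2$. Equations (3) and (10) give $\kappa\approx0.1786$ and $\ell_*\approx0.03141$ for the swerve.

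| Physical capture radius $r_c=4\ell$ | Value in physical time |
|---|---|
| $r_c\le1/12$ | $+\infty$ |
| $1/12<r_c<4\ell_*\approx0.1256$ | greater than $2W$ |
| $4\ell_*\le r_c\le3$ | $2W\approx5.336-2r_c/3$ |

For point capture, [1] reports the time $5.407$. This is the outcome of one particular pair of strategies, and $P$ cannot guarantee it.

## V. Conclusion

For the velocity-constrained game, the validity of the isochrone method depends on the capture radius. The method gives the value at all states when $\ell\ge1+3\gamma^2$, and this bound is asymptotically sharp as $\gamma\to0$. For $\gamma\le1/2$ and $|z_0|\ge\ell+8$, it gives the value exactly when $\ell\ge\ell_*$. For point capture the value is infinite.

Three questions are not settled here: the exact threshold at distant states for $\gamma>1/2$, the value for intermediate radii at close states outside (17), and the smallest radius that permits capture from every state. The last lies between $\gamma^2/3$ and $\ell_H$, and it is at most $\ell_*$ when $\gamma\le1/2$.

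## Appendix: Proof of Theorem 1

Part 3 follows directly from Lemma 9.

**Part 2.** Under (a) or (b), Lemma 7 gives the equilibrium and $V=W$, and Lemma 8 covers the distant states. From any other state, $P$ can run at top speed in a fixed direction until $|z|\ge\ell+8$. This takes a bounded time because $\gamma<1$, so $V$ is finite.

Now let $\gamma\le1/2$ and $\ell<\ell_*$, and suppose that $V\le W$. By Lemma 1, some strategy guarantees $t_f\le W$. By Lemma 7, its response to $w\equiv\gamma n$ is the turn toward $n$ followed by $v\equiv n$.

On $[T_n,W]$ this play is aligned, and the range falls linearly from $d+\gamma T_n$ to $\ell$. By (17), $d>\gamma>r_*$, and the proof of Lemma 6 shows that $r_*>\ell_*$. So at some time $t_1$ the state is $(r_*n,n)$, and
$$W-t_1=\frac{r_*-\ell}{1-\gamma}\le1 .$$
Let $E$ turn through a right angle at time $t_1$. By nonanticipativity, the play up to $t_1$ is unchanged. Lemma 6 then gives $|z|\ge\ell_*>\ell$ on $[t_1,W]$, which is a contradiction. Hence $V>W$.

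**Part 1.** Since $1+3\gamma^2>5\gamma/2$, Lemmas 3 and 4 prove the first assertion. For $\ell=0$, the second assertion follows from Part 3.

Let $0<\ell<1-\gamma^2$. We construct a state with $V<U$. Put $\tau=\min(\gamma,\ell/(2\gamma))$ and $y=\sqrt{\ell-\tau^2/9}$. For small $\varepsilon>0$, take
$$v_0=(\gamma-\tau,\ y),\qquad z_0=(\ell-\tau^2/2+\varepsilon,\ y\tau).$$
For $0\le t\le\tau$, write $\sigma=\tau-t$ and $Q=\ell-\gamma t+t^2/2$. Then
$$z_0-tv_0=(Q-\sigma^2/2+\varepsilon,\ y\sigma),\qquad Q-\sigma^2/2\ge\ell-\tfrac32\gamma\tau>0 .$$
Since $\gamma\ge\tau$, we have $\gamma t-t^2/2+\sigma^2/4\ge\tau^2/4$, and so
$$(Q-\sigma^2/2)^2+y^2\sigma^2-Q^2=\sigma^2\Big(\gamma t-\frac{t^2}2+\frac{\sigma^2}4-\frac{\tau^2}9\Big)\ge0 .$$
Thus $|z_0-tv_0|>Q$ on $[0,\tau]$, and in particular $|z_0|>\ell$. Because $R(t,v_0)\subset tv_0+(t^2/2)B$, the inclusion in (2) would imply $|z_0-tv_0|\le Q$. Therefore $U>\tau$.

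Let $P$ use $u\equiv e_1$ on $[0,\tau]$. This is admissible, since $|v|^2\le\gamma^2+\ell<1$. Then
$$z(t)=(\ell-\sigma^2/2+\varepsilon,\ y\sigma)+\Delta(t),\qquad \Delta(t)=\int_0^t(w-\gamma e_1)\,dt' .$$
The function $D=-e_1\cdot\Delta$ is nonnegative and nondecreasing. From $|\Delta+\gamma te_1|\le\gamma t$ we get $|\Delta|^2\le2\gamma tD\le\ell D$. Consequently,
$$|z(\tau)|^2\le(\ell+\varepsilon)^2-\ell D(\tau).$$
If $|z(\tau)|>\ell$, then $D(\tau)=O(\varepsilon)$, so $\Delta=O(\sqrt\varepsilon)$ uniformly in $t$ and $w$. At $\sigma=\tau/3$ this gives
$$|z|^2=\ell^2+\sigma^2\Big(\frac{\sigma^2}4-\frac{\tau^2}9\Big)+O(\sqrt\varepsilon)<\ell^2$$
for sufficiently small $\varepsilon$. In either case capture occurs by time $\tau$, so $V\le\tau<U$. ∎
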